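# Sequence Reconstruction for Substitution Channel: The Sharp Threshold for Random Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequence reconstruction problem for the binary substitution channel, a word of length $n$ must be identified from several reads in the Hamming ball of radius $t$ around it. We determine how many reads are needed when they are drawn uniformly from the ball. Suppose that $t/n$ is bounded away from $0$ and $(n/2-t)/\sqrt n\to\infty$. Put $\rho=1-2t/n$, and let $H_m$ be the entropy, in nats, of a uniform bit given $m$ outputs of a binary symmetric channel with crossover probability $t/n$. We prove that the transition from ambiguity to unique reconstruction occurs at
$$nH_m=(1+o(1))\,\frac m2\ln\ln(n\rho^2).$$
A code adds at most its redundancy to the right side, and random linear codes attain this. Without coding, a linear-time decoder succeeds with $1+o(1)$ times the optimal number of reads, while majority decoding can need an unbounded factor more. If $t/n$ is also bounded away from $1/2$, the number of reads needed without coding is concentrated on two consecutive integers. In that range we give an exact test for unique reconstruction. With high probability it takes time $n^{O(\log\log n)}$ at the threshold, and polynomial time after $O(\log\log\log n)$ further reads.

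## I. Introduction

A codeword $x$ of a binary code $\mathcal C$ is sent repeatedly over a channel that makes at most $t$ substitutions. The outputs are called *reads*. The *sequence reconstruction problem* of Levenshtein [1] asks when the reads identify $x$. It models retrieval in DNA storage, where a stored strand is sequenced many times.

In the worst case, the number of distinct reads must exceed the largest intersection of two error balls [1]. Without coding, this number is exponential in $n$ when $t$ is proportional to $n$. Wang, Yaakobi and Zhang [2] asked for an efficiently checkable condition, sufficient and if possible necessary, under which a smaller set of reads identifies $x$. They gave a sufficient condition based on the sum of the pairwise distances, and showed that three random reads suffice with high probability when $t$ is constant. They also found the exact condition for three reads without coding, and explained why four reads are already difficult.

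We locate the boundary between ambiguity and unique reconstruction for almost all sets of reads when errors occur at a constant rate. The underlying observation is that a read does more than vote on each coordinate. It also reveals its own distance from $x$ almost exactly, because most of a Hamming ball lies near its boundary. Reconstruction becomes possible when this information outweighs the uncertainty left by the votes.

Put $\rho=1-2t/n$, $\alpha=-\frac12\ln(1-\rho^2)$ and $L=\ln(n\rho^2)$. Assume that $t/n$ is bounded away from $0$ and $(n/2-t)/\sqrt n\to\infty$. Our contributions, for uniformly random reads, are as follows.

- We prove that each read is worth $(\frac12+o(1))\ln L$ nats of redundancy beyond its votes, in the sense of Theorem 1. The converse holds for every code, and the direct part for random linear codes, including the whole space.
- Without coding, the number of reads needed is, with high probability,
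$$\frac{L-\frac32\ln L-\ln\ln L+O(1)}{\alpha}.$$
If $\rho$ is bounded away from $0$, it takes one of two consecutive values (Theorem 2).
- For $\rho$ bounded away from $0$, we give a test that is always correct and is fast on almost all sets of reads from the uncoded threshold onward (Theorem 3).
- We give a linear-time decoder that is asymptotically optimal without coding (Theorem 4). Majority decoding needs at least $(1-o(1))\ln n/L$ times as many reads. For $t=n/2-n^{0.6}$ this factor tends to $5$.

Several earlier works are related. For memoryless channels, Levenshtein [1] found the first-order number of reads, which for the binary symmetric channel is $\ln n/\alpha$. The information rate of that channel with several reads was studied in [3]. There, majority decoding is optimal without coding and the term $\frac12\ln L$ is absent. The expected number of reads for majority decoding with a fixed number of errors was studied in [4]. For exactly $t$ errors, majority decoding was shown in [5] to need more reads than an optimal decoder in the worst case.

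The way distances contribute information in our proof is familiar from coin weighing [6] and pooled data [7], where a random sum of $k$ bits supplies about $\frac12\ln k$ nats. Here, however, the votes and the sums come from the same random matrix. At $t=n/2$, outside our range, the problem is a version of learning a binary perceptron [8], [9].

Section II states the main theorems and Section III proves the threshold. Section IV gives the algorithms. Section V treats majority decoding, minimum distance and sublinear $t$, and Section VI lists open problems.

## II. Preliminaries and Basic Results

Let $\Sigma_2=\{0,1\}$ and $[n]=\{1,\dots,n\}$. Write $d_H$ for Hamming distance, $B_t(x)$ for the ball of radius $t$ around $x\in\Sigma_2^n$, and $V=|B_t(x)|$. For $J\subseteq[n]$, let $x^J$ be $x$ with the coordinates in $J$ flipped. An event holds *w.h.p.* if its probability tends to $1$ as $n\to\infty$.

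**Definition 1.** Let $x\in\mathcal C\subseteq\Sigma_2^n$, and let $z_1,z_2,\dots$ be independent and uniform on $B_t(x)$. The *candidate list* and the *number of reads needed* are
$$\mathcal L_m=\{y\in\mathcal C: z_1,\dots,z_m\in B_t(y)\},\qquad M=\min\{m:\mathcal L_m=\{x\}\}.$$

At all thresholds below we have $m^2=o(V)$, so requiring distinct reads would change nothing.

**Problem 1.** Determine the typical value of $M$, and reconstruct $x$ efficiently from about that many reads.

For $1\le t<n/2$ put
$$\tau=\frac tn,\quad \rho=1-2\tau,\quad \lambda=\ln\frac{1-\tau}{\tau},\quad \gamma=\sqrt{1-\rho^2}=e^{-\alpha},\quad L=\ln(n\rho^2).$$
Our standing assumption is, for a fixed $\tau_0>0$,
$$\tau_0\le\tau<\tfrac12,\qquad n\rho^2\to\infty.\tag{A}$$
The constants $c,C>0$ may change from line to line. They and all implied constants depend only on $\tau_0$ and other parameters declared fixed. Under (A), $\lambda=\Theta(\rho)$ and $\alpha=\Theta(\rho^2)$.

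**Definition 2.** Let $S$ be a sum of $m$ independent signs, each equal to $-1$ with probability $\tau$. Put
$$H_m=\mathbb E\ln(1+e^{-\lambda S}).$$
This is the entropy of a uniform bit given $m$ independent outputs of a binary symmetric channel with crossover probability $\tau$.

**Theorem 1.** *Assume (A), fix $\varepsilon\in(0,1)$, and let $m=m(n)\ge1$.*

*(i) Let $\mathcal C$ be the null space of a uniformly random binary $r\times n$ matrix, where $r\ge0$. Let $x\in\mathcal C$ and $R=r\ln2$. If*
$$(1+\varepsilon)\,nH_m\le R+\tfrac m2\ln L,$$
*then $\mathcal L_m=\{x\}$ w.h.p.*

*(ii) Let $\mathcal C$ be any code, let $x$ be uniform on $\mathcal C$, and let $R=\ln(2^n/|\mathcal C|)$. If*
$$(1-\varepsilon)\,nH_m\ge R+\tfrac m2\ln L,$$
*then $|\mathcal L_m|\ge\exp(\varepsilon nH_m/2)$ w.h.p., and every decoder recovers $x$ with probability $o(1)$.*

To convert this into a number of reads we use the following estimates, proved in the appendix.

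**Lemma 1.** *Let $\tau_0\le\tau<1/2$ and $m\ge1$. If $g(\ell)$ is one of $\ln(1+e^{-\ell})$, $\ln^2(1+e^{-\ell})$, $1/(1+e^\ell)$ and $\mathbf 1[\ell<0]$, then*
$$\mathbb E\,g(\lambda S)=\Theta\!\left(\frac{\gamma^m}{1+\rho\sqrt m}\right).$$
*Moreover, $H_{m+1}\le(1-c\rho^2)H_m$.*

**Theorem 2.** *Assume (A) and let $\mathcal C=\Sigma_2^n$. Let $m^*$ be the least $m$ with $nH_m\le\frac m2\ln L$. Then*
$$m^*=\frac{L-\frac32\ln L-\ln\ln L+O(1)}{\alpha}.$$
*There is a set of at most $2+o(\rho^{-2})$ consecutive integers, including $m^*$, that contains $M$ w.h.p. If $\rho$ is bounded away from $0$, two integers suffice.*

*Proof.* Let $\psi(m)=2nH_m/(m\ln L)$. With $y=\alpha m$, Lemma 1 gives
$$\psi(m)=\Theta\!\left(\frac{e^{L-y}}{y(1+\sqrt y)\ln L}\right),\qquad \psi(m+1)\le(1-c\rho^2)\psi(m).$$
The first relation gives the formula for $m^*$.

Let $m_-$ be the largest $m$ with $\psi(m)\ge1/(1-\varepsilon)$, and let $m_+$ be the least $m$ with $\psi(m)\le1/(1+\varepsilon)$. Then $m_-<m^*\le m_+$, and Theorem 1 gives $m_-<M\le m_+$ w.h.p. This holds for every fixed $\varepsilon$, hence also when $\varepsilon\to0$ slowly enough. By the second relation, at most $1+O(\varepsilon/\rho^2)$ integers lie strictly between $m_-$ and $m_+$. ∎

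## III. Theoretical Analysis of the Threshold

In this section we prove Theorem 1, assuming (A) unless stated otherwise. Write
$$U=nH_m,\qquad m_1=\lceil L/\alpha\rceil.$$
Then $m_1=\Theta(L/\rho^2)=o(n)$. By Lemma 1, $U=O(\rho^{-2})$ for $m\ge m_1$.

Let $s_{ij}=+1$ if $z_i$ agrees with $x$ at coordinate $j$, and $s_{ij}=-1$ otherwise. Call $s_j=(s_{1j},\dots,s_{mj})$ the $j$th *column*, and let $S_j$ be its sum. The *slack* of $z_i$ is $\sigma_i=t-d_H(x,z_i)$. All reads lie in $B_t(x^J)$ if and only if
$$v_i(J):=\sum_{j\in J}s_{ij}\le\sigma_i\qquad\text{for all }i\in[m].$$
We then call $J$ *consistent*.

Let $P$ be the true law of the signs and slacks. We compare it with a law $Q$ under which they are all independent, with
$$Q(s_{ij}=-1)=\tau,\qquad Q(\sigma_i=a)=(1-e^{-\lambda})e^{-\lambda a}\quad(a=0,1,\dots).$$
The next lemma, proved in the appendix, shows that this comparison is cheap once a small fraction of the columns is ignored.

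**Lemma 2.**

*(a) Let $1\le t<n/2$ be arbitrary. Then $P(\sigma_i\ge a)\le e^{-\lambda a}$ for $a\ge0$. Under $P$, the entries of a column are independent and equal $-1$ with a common probability $p\in[\tau-\tau/(\rho n),\tau]$. For every function $f$ and every $I\subseteq[n]$,*
$$\operatorname{Var}_P\sum_{j\in I}f(s_j)\le2|I|\,\mathbb E_Pf(s_1)^2.$$

*(b) Under (A), $P(\sigma_i=a)\le P(\sigma_i=0)=\Theta(\rho)$.*

*(c) Under (A), fix $\delta>0$ and let $|I|\le(1-\delta)n$. Every nonnegative function $G$ of the slacks and the columns in $I$ satisfies $\mathbb E_PG\le e^{O(m)}\mathbb E_QG$.*

We also need a bound on the intersection of two balls. It will be raised to the $m$th power, so it must not lose a constant factor. Let
$$\phi_k=\frac{|B_t(x)\cap B_t(y)|}{V}\quad\text{for }d_H(x,y)=k,\qquad \beta=\frac1V\binom{n-1}{t}.$$

**Lemma 3.** *Let $1\le t<n/2$ and $n\rho^2\ge6$, and put $u=\gamma^2+3/n$. For $1\le k\le n$,*
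$$1-2\beta\sqrt k\le\phi_k\le\frac{u^{k/2}}{1+\rho\sqrt k/2}.$$

*Proof.* For $0\le k<n$, delete a coordinate where $x$ and $y$ agree. For a word of length $n-1$, let $a,b$ be its distances from the shortened $x,y$. Then
$$V\phi_k=\#\{a\le t,b\le t\}+\#\{a<t,b<t\},$$
$$V\phi_{k+1}=\#\{a\le t,b<t\}+\#\{a<t,b\le t\}.$$
The difference is $\#\{a=b=t\}$. It is $0$ for odd $k$ and $\binom{2i}{i}\binom{n-2i-1}{t-i}$ for $k=2i$. Since $\phi_{2t+1}=0$,
$$\phi_k=\sum_{i=h}^{t}c_iw_i,\qquad h=\lceil k/2\rceil,\quad c_i=4^{-i}\binom{2i}i,\quad w_i=\frac{4^i}V\binom{n-2i-1}{t-i}.$$
For $i<t$ and $n'=n-2i-1$,
$$\frac{w_{i+1}}{w_i}=1-\frac{(\rho n-1)^2-n'}{n'(n'-1)}\le1-\frac{\rho^2n^2-3n}{n^2}=u<1.$$
Thus $w_i\le w_0=\beta$. As $\phi_0=1$ and $c_i\le(i+1)^{-1/2}$, the lower bound follows.

Put $\theta=\sqrt{1-u}$. Both $(c_iw_i)$ and $(\theta c_iu^i)$ are probability distributions on the nonnegative integers, and their ratio is nonincreasing. So the tails of the first are at most those of the second. Using $c_i=\frac1\pi\int_{\mathbb R}(1+\xi^2)^{-i-1}d\xi$, we get
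$$\phi_k\le\frac{u^h}\pi\int_{\mathbb R}\frac{\theta\,d\xi}{(\theta^2+\xi^2)(1+\xi^2)^h}\le\frac{u^h}\pi\int_{\mathbb R}\frac{\theta\,d\xi}{(\theta^2+\xi^2)(1+h\xi^2)}=\frac{u^h}{1+\theta\sqrt h}.$$
Finally, $\theta^2\ge\rho^2/2$ and $h\ge k/2$. ∎

For $I,J\subseteq[n]$ define
$$\iota(I)=\sum_{j\in I}\ln(1+e^{-\lambda S_j}),\qquad F=\iota([n])+\lambda\sum_i\sigma_i,$$
$$\pi(J)=\prod_{j\in J}\frac1{1+e^{\lambda S_j}}\prod_{j\notin J}\frac1{1+e^{-\lambda S_j}}.$$
Then $\sum_J\pi(J)=1$, and
$$e^{-F}=\pi(J)\exp\Big(-\lambda\sum_i\big(\sigma_i-v_i(J)\big)\Big).\tag{1}$$

**Lemma 4.** *The set $\mathcal A=\{y\in\Sigma_2^n:\sum_{i\le m}d_H(y,z_i)\le mt\}$ has at most $e^F$ elements. For fixed $\delta>0$, the event $\mathcal G=\{F\le(1+\delta)(U+m)\}$ holds w.h.p.*

*Proof.* If $x^J\in\mathcal A$, then $\sum_iv_i(J)\le\sum_i\sigma_i$, so $\pi(J)\ge e^{-F}$ by (1). This proves the first claim.

Since $p\le\tau$, a nonincreasing function of $S_j$ has no larger mean under $P$ than under $Q$. By Lemmas 1 and 2(a), $\iota([n])$ therefore has mean at most $U$ and variance $O(U)$. Also, $\lambda\sum_i\sigma_i$ has mean at most $m$ and variance at most $2m$. Lemma 1 implies $U+m\to\infty$, so Chebyshev's inequality proves the second claim. ∎

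### A. The sufficient condition

We count consistent sets in two ways, according to their size. Put $k_0=L/(\rho\ln L)^2$.

**Lemma 5.** *If $m\le m_1$ and $U\le2L^2/\rho^2$, then w.h.p. no consistent set $J$ has $1\le|J|\le k_0$ or $|J|>n/2$.*

*Proof.* Since $m=o(n)$, we have $u^{m/2}=(1+o(1))\gamma^m$. Lemma 1 gives $n\gamma^m=O(U\sqrt L)$. Hence, for large $n$,
$$enu^{m/2}\le L^3/\rho^2.$$
In particular $u^{m/2}\to0$ and $m\ge cL/\rho^2$. By Lemma 3, the expected number of consistent sets larger than $n/2$ is at most $2^nu^{mn/4}=o(1)$.

Let $T_k=\binom nk\phi_k^m$ be the expected number of consistent sets of size $k$, and put $s=\rho\sqrt k$. Lemma 3 gives
$$\ln T_k\le\rho^{-2}\left(s^2\ln(L^3/s^2)-cL\ln(1+s/2)\right).$$
If $s\le1$, the first term in the parentheses is at most $s(3\ln L+1)$. Thus $T_k\le e^{-cL\sqrt k}$, and these terms sum to $o(1)$.

If $s>1$ and $k\le k_0$, the first term is at most $3L/\ln L$. Thus $T_k\le e^{-cL/\rho^2}$. There are at most $L/\rho^2$ such terms, so they also sum to $o(1)$. ∎

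For the remaining sizes the plain expectation is too large. We restrict to $\mathcal G$ and weight each set by $\pi(J)$.

**Lemma 6.** *For fixed $\delta\in(0,1/4)$,*
$$\sum_{k_0<|J|\le n/2}P(J\text{ is consistent},\ \mathcal G)\le\exp\Big((1+3\delta)U-\tfrac m2\ln L+O(m\ln\ln L)\Big).$$

*Proof.* Fix $J$, and let $\mathbf 1_J$ indicate that $J$ is consistent. Choose $I\supseteq J$ with $|I|=n-\lceil\delta n\rceil$. On $\mathcal G$ we have $\iota(I)+\lambda\sum_i\sigma_i\le(1+\delta)(U+m)$. Lemma 2(c) therefore gives
$$P(J\text{ is consistent},\ \mathcal G)\le e^{(1+\delta)U+O(m)}\,\mathbb E_Q\big[\mathbf 1_J\,e^{-\iota(I)-\lambda\sum_i\sigma_i}\big].$$
Under $Q$, the variable $\iota([n]\setminus I)$ is independent of this integrand. By Jensen's inequality, $\mathbb E_Qe^{-\iota([n]\setminus I)}\ge e^{-2\delta U}$. Hence
$$P(J\text{ is consistent},\ \mathcal G)\le e^{(1+3\delta)U+O(m)}\,\mathbb E_Q[\mathbf 1_Je^{-F}].\tag{2}$$

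Let $Q_J$ have density $\pi(J)/\mathbb E_Q\pi(J)$ with respect to $Q$. Under $Q_J$ the columns and slacks remain independent. A column in $J$ takes a value with sum $S$ with probability proportional to
$$\frac{e^{\lambda S/2}}{1+e^{\lambda S}}=\frac1{2\cosh(\lambda S/2)}.$$
Flipping one entry changes this weight by a factor of at most $e^\lambda$. So each entry, given any of the others, equals $-1$ with probability in $[\tau,1-\tau]$.

Reveal the slacks, and then the rows one at a time. Given the earlier rows, $v_i(J)$ is a sum of $|J|$ independent signs with probabilities in $[\tau,1-\tau]$. Its characteristic function at $\xi$ has modulus at most $\exp(-2\tau(1-\tau)|J|\sin^2\xi)$. By Fourier inversion, it takes each value with probability at most $C/\sqrt{|J|}$. Now (1) gives
$$\mathbb E_Q[\mathbf 1_Je^{-F}]\le\mathbb E_Q\pi(J)\cdot\Big(\frac C{\sqrt{k_0}}\sum_{a\ge0}e^{-\lambda a}\Big)^m\le\mathbb E_Q\pi(J)\cdot\Big(\frac{C\ln L}{\sqrt L}\Big)^m.$$
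Insert this in (2) and sum over $J$, using $\sum_J\pi(J)=1$. ∎

*Proof of Theorem 1(i).* The hypothesis holds at $m=m_1$ for every $R\ge0$, and further reads only shrink the list. So assume $m\le m_1$. Put $\delta=\varepsilon/10$ and $\Phi=R+\frac m2\ln L$. Then $U\le\Phi/(1+\varepsilon)$ and $m\ln\ln L=o(\Phi)$. For $J\ne\emptyset$, the word $x^J$ lies in $\mathcal C$ with probability $e^{-R}$, independently of the errors.

If $R\ge L^2/\rho^2$, then $R=(1-o(1))\Phi$. Since $\mathcal L_m\subseteq\mathcal A$, Lemma 4 bounds the failure probability by
$$o(1)+e^{(1+\delta)(U+m)-R}=o(1).$$
Otherwise $U\le\Phi\le2L^2/\rho^2$. Lemmas 4, 5 and 6 then bound the failure probability by
$$o(1)+e^{(1+3\delta)U-(1-o(1))\Phi}=o(1).\qquad∎$$

### B. The necessary condition

We sort the codewords into classes according to their distances from the reads. The class of $x$ consists of candidates, and there are too few plausible classes for it to be small.

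*Proof of Theorem 1(ii).* Put $\delta=\varepsilon/10$ and $\omega=U/m$. The hypothesis gives $\omega\ge\frac12\ln L\to\infty$, which forces $m\le m_1$. Fix $I\subseteq[n]$ with $|I|=n-\lceil\delta n\rceil$. For a real vector $y$ let
$$D(y)=\Big(\sum_{j\in I}|y_j-z_{ij}|\Big)_{i\in[m]}.$$
For $j\in I$, let $w_j$ be the majority value of the reads at $j$, with $w_j=1/2$ in case of a tie. Put $\Lambda=\omega/\rho+\sqrt U$.

*Step 1: three typical events.* We claim that w.h.p.
$$\|D(w)-D(x)\|_1+\sum_i(\sigma_i+1)\le\omega m\Lambda,\tag{3}$$
$$\prod_i(\sigma_i+1)\ge(\omega\rho)^{-m},\tag{4}$$
$$\iota(I)\ge(1-3\delta)U.\tag{5}$$

The $i$th entry of $D(w)-D(x)$ is $\sum_{j\in I}g(S_j)s_{ij}$, where $g(S)$ is $1$, $\frac12$ or $0$ according as $S$ is negative, zero or positive. By symmetry among the reads,
$$\big|\mathbb E_P\,g(S_j)s_{ij}\big|=\frac{\mathbb E_P\max(-S_j,0)}m\le\frac{H_m}{\lambda m}.$$
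Also $\mathbb E_Pg(S_j)^2\le H_m/\ln2$. By Lemma 2(a), the entry has expected absolute value at most $\omega/\lambda+2\sqrt U=O(\Lambda)$. Since $\mathbb E_P(\sigma_i+1)=O(1/\rho)$, Markov's inequality gives (3).

By Lemma 2(b),
$$\mathbb E_P\max\Big(0,\ln\frac1{\rho(\sigma_i+1)}\Big)\le C\rho\sum_{1\le a\le1/\rho}\ln\frac1{\rho a}=O(1).$$
Markov's inequality for the sum over $i$ gives (4).

Under $Q$, the variable $\iota(I)$ is a sum of independent nonnegative terms. Its mean is at least $(1-2\delta)U$, and the second moments of its terms sum to $O(U)$. The exponential Markov inequality, with $e^{-a}\le1-a+a^2/2$ for $a\ge0$, shows that (5) fails with $Q$-probability at most $e^{-cU}$. By Lemma 2(c), it fails with $P$-probability at most $e^{O(m)-cU}=o(1)$.

*Step 2: the classes.* Tile $\mathbb R^m$ by the boxes
$$\prod_i\big[l_i(\sigma_i+1),(l_i+1)(\sigma_i+1)\big),\qquad l\in\mathbb Z^m.$$
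Let $\mathcal K$ consist of the codewords $y$ that agree with $x$ outside $I$ and have $D(y)$ in the same box as $D(x)$. Such a word satisfies $d_H(y,z_i)\le d_H(x,z_i)+\sigma_i=t$ for all $i$. Thus $\mathcal K\subseteq\mathcal L_m$.

Under (3), the box of $D(x)$ lies in the $\ell_1$-ball of radius $\omega m\Lambda$ around $D(w)$. This ball depends only on the reads restricted to $I$, and its volume is $(2\omega m\Lambda)^m/m!$. Under (4), it contains at most
$$W=(2e\omega^2\rho\Lambda)^m$$
boxes. Since $\rho^2m=O(L)$, we have $\rho\Lambda=O(\omega\sqrt L)$. Therefore
$$\ln W\le\tfrac m2\ln L+O(m\ln\omega)=\tfrac m2\ln L+o(U).$$

*Step 3: small classes are unlikely.* Let $\mathcal B$ be the event that $x\in\mathcal C$, that (3)–(5) hold, and that $|\mathcal K|<e^{\varepsilon U/2}$. It depends only on $x$, the slacks and the columns in $I$.

Extend $Q$ by taking $x$ uniform on $\Sigma_2^n$, independently of the signs and slacks. Condition on the slacks, on the reads restricted to $I$, and on $x$ outside $I$. By Step 2, at most $We^{\varepsilon U/2}$ values of $x$ make $\mathcal B$ occur. By Bayes' rule, each has conditional probability $e^{-\iota(I)}$, which is at most $e^{-(1-3\delta)U}$ by (5).

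Returning to $P$ costs a factor $e^R$ for the law of $x$, and a factor $e^{O(m)}$ by Lemma 2(c). Hence
$$P(\mathcal B)\le\exp\Big(R+\tfrac m2\ln L+\tfrac\varepsilon2U-(1-3\delta)U+o(U)\Big)\le e^{-\varepsilon U/5+o(U)}=o(1).$$
So $|\mathcal L_m|\ge e^{\varepsilon U/2}$ w.h.p. Given the reads, $x$ is uniform on $\mathcal L_m$. Every decoder thus succeeds with probability at most $\mathbb E|\mathcal L_m|^{-1}=o(1)$. ∎

**Remark 1.** The obstructions found in [2] for three and four reads are words within distance two of $x$. The last obstructions for random reads are much farther away. Suppose that $\rho$ is bounded away from $0$, $\mathcal C=\Sigma_2^n$ and $m=m^*-2$. By Theorem 2 the reads are ambiguous w.h.p. Yet by Lemma 5, every other candidate is at distance $\Omega(\ln n/(\ln\ln n)^2)$ from $x$.

## IV. Explicit Reconstruction Algorithms

We give two algorithms. The first computes the whole candidate list, and so decides whether reconstruction is unique. The second only estimates $x$, but is fast throughout (A).

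### A. An exact test for unique reconstruction

The condition in [2] sums the distances between pairs of reads. We instead sum the distances from the reads to their majority word. This limits the set of coordinates on which a candidate can disagree with the majority.

**Algorithm 1.** The input is $t$ and reads $z_1,\dots,z_m$.

1. Let $m'=\min(m,m_1)$. Compute a majority word $w\in\Sigma_2^n$ of the first $m'$ reads. Let $\mu_j\ge0$ be the margin of the vote at coordinate $j$.
2. Put $b=m't-\sum_{i\le m'}d_H(w,z_i)$.
3. Enumerate all $J\subseteq[n]$ with $\sum_{j\in J}\mu_j\le b$.
4. Output each $w^J$ that belongs to $\mathcal C$ and is within distance $t$ of all $m$ reads.

**Theorem 3.** *Let $\tau_0\le\tau\le\frac12-\tau_0$, let $n$ be large, and suppose that membership in $\mathcal C$ can be tested in polynomial time. Algorithm 1 outputs exactly $\mathcal L_m$ on every input. On random reads, with $m^*$ as in Theorem 2, its running time is w.h.p.*

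- *$m\cdot n^{O(\log\log n)}$ if $m\ge m^*-O(1)$;*
- *$m\cdot n^{O(1)}$ if $m\ge m^*+C\ln\ln\ln n$, for a suitable constant $C$.*

*Proof.* We have
$$\sum_{i\le m'}d_H(w^J,z_i)=\sum_{i\le m'}d_H(w,z_i)+\sum_{j\in J}\mu_j.$$
So Step 3 enumerates the set $\mathcal A$ of Lemma 4 for the first $m'$ reads. It contains $\mathcal L_m$, which proves correctness.

The margins are nonnegative, so depth-first search spends polynomial time per set. Since $m'=O(\log n)$, Lemma 4 gives $|\mathcal A|\le e^{2nH_{m'}}n^{O(1)}$ w.h.p. By the definition of $m^*$, we have $nH_{m^*}=O(\log n\log\log n)$. By Lemma 1, removing $O(1)$ reads changes this by a constant factor, and adding $C\ln\ln\ln n$ reads reduces it to $O(\log n)$. Finally, $nH_{m_1}=O(1)$. ∎

Without coding, a receiver can run the test after each read from the $(m^*-1)$th onward, and stop when one candidate remains. This receiver never errs, and w.h.p. it stops after exactly $M$ reads.

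### B. A linear-time decoder

Suppose that an estimate $y$ is close to $x$. A read outside $B_t(y)$ tends to disagree with $y$ on the coordinates where $y$ is wrong. We therefore let only these reads vote.

**Algorithm 2.**

1. Let $y$ be a majority word of $\lceil(L+3\ln L)/\alpha\rceil$ reads. Put $K=(\rho L)^{-2}$.
2. While $K\ge1$:
   - Take $m_K=\lceil140\sqrt K\ln(n/K)/\beta\rceil$ new reads, and keep those outside $B_t(y)$.
   - For each $j$, count the kept reads that disagree with $y_j$, minus those that agree.
   - Flip every $y_j$ whose count exceeds $m_K\beta/4$, and halve $K$.
3. Output $y$.

**Lemma 7.** *Let $t<n/2$, fix $y\in\Sigma_2^n$, and let $z$ be uniform on $B_t(x)$. Put $\xi_j=0$ if $z\in B_t(y)$. Otherwise put $\xi_j=1$ if $z_j\ne y_j$, and $\xi_j=-1$ if $z_j=y_j$. Then $\mathbb E\xi_j\ge\beta/2$ if $y_j\ne x_j$, and $\mathbb E\xi_j\le0$ if $y_j=x_j$.*

*Proof.* Delete coordinate $j$. For a word of length $n-1$, let $a,b$ be its distances from the shortened $x,y$. We first show that
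$$\#\{a=t,b>t\}\ge\#\{a=t,b<t\}.\tag{6}$$
Suppose that the shortened words differ in $k$ places. There are $\binom kl\binom{n-1-k}{t-l}$ words with $a=t$ that differ from $x$ in exactly $l$ of these places, and they have $b=t+k-2l$. For $l<k/2$ this count is at least the count for $k-l$, because $2t\le n-1$. This proves (6).

If $y_j\ne x_j$, then by (6),
$$V\,\mathbb E\xi_j=\#\{a\le t,b\ge t\}-\#\{a<t,b>t\}\ge\#\{a=t,b\ge t\}\ge\tfrac12\tbinom{n-1}t.$$
If $y_j=x_j$, then
$$V\,\mathbb E\xi_j=\#\{a<t,b\ge t\}-\#\{a\le t,b>t\}=\#\{a<t,b=t\}-\#\{a=t,b>t\}.$$
This is nonpositive by (6) and the symmetry between $x$ and $y$. ∎

**Theorem 4.** *Assume (A). For every $x\in\Sigma_2^n$, Algorithm 2 outputs $x$ w.h.p. It uses*
$$m=\frac{L+3\ln L+O(1)}\alpha=(1+o(1))\,m^*$$
*random reads. Once its parameters have been computed from $n$ and $t$, it takes $O(mn)$ operations.*

*Proof.* Let $K_0=(\rho L)^{-2}$. For $m'$ reads, $P(S_j\le0)\le\mathbb E_Qe^{-\lambda S_j/2}=\gamma^{m'}$. So Step 1 leaves at most $K_0/L$ errors in expectation, and at most $K_0$ errors w.h.p.

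Suppose that a round starts with $d_H(x,y)\le K$. By Lemma 3, $\mathbb E\xi_j^2\le2\beta\sqrt K$. By Lemma 7 and Bernstein's inequality, each coordinate is wrong after the round with probability at most
$$\exp\left(-\frac{(m_K\beta/4)^2}{2(2m_K\beta\sqrt K+m_K\beta/6)}\right)\le\exp\left(-\frac{m_K\beta}{70\sqrt K}\right)\le\frac{K^2}{n^2}.$$
By Markov's inequality, more than $K/2$ errors remain with probability at most $2K/n$. Over all rounds these probabilities sum to at most $4K_0/n=o(1)$. Thus w.h.p. the algorithm ends with $d_H(x,y)\le K<1$.

By Lemma 2(b), $\beta=(1-\tau)P(\sigma_i=0)=\Theta(\rho)$. Since $\ln(n/K_0)=L+2\ln L$, the rounds use
$$O\big(\sqrt{K_0}\ln(n/K_0)/\rho\big)=O(\rho^{-2})=O(1/\alpha)$$
reads in total. Each read is processed in $O(n)$ operations. ∎

## V. Further Discussions on the Number of Reads

We first quantify the loss of majority decoding.

**Theorem 5.** *Assume (A) and fix $\varepsilon>0$. The majority word of $m$ random reads differs from $x$ w.h.p. if $\alpha m\le(1-\varepsilon)\ln n$. If $\rho$ is bounded away from $0$, the same holds whenever $\ln n-\frac12\ln\ln n-\alpha m\to\infty$.*

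*Proof.* Let $\nu$ be the expected number of columns with $S_j<0$. By Lemma 2(a) their number has variance at most $2\nu$, so it suffices to show $\nu\to\infty$. We have $(1-2p)^2=\rho^2+O(1/n)$. Lemma 1, with $p$ in place of $\tau$, gives
$$\nu=\Theta\!\left(\frac{ne^{-(\alpha+O(1/n))m}}{1+\rho\sqrt m}\right).$$
Here $1/n=o(\alpha)$ and $\rho\sqrt m=O(\sqrt{\ln n})$. Thus $\nu\to\infty$ in both cases. ∎

At a fixed error rate, majority decoding therefore wastes at least $(1-o(1))\ln\ln n/\alpha$ reads. When $n\rho^2=n^{o(1)}$, it loses an unbounded factor.

Next we consider codes of a given minimum distance, the setting of [1], [2].

**Theorem 6.** *Assume (A), fix $\varepsilon\in(0,1)$, and let $1\le d=o(n)$. Put $L_d=\ln\min(n/d,n\rho^2)$. For every code of minimum distance at least $d$ and every codeword, $M\le\lceil(1+\varepsilon)L_d/\alpha\rceil$ w.h.p. For some such code and a uniformly random codeword, $M>(1-\varepsilon)L_d/\alpha$ w.h.p.*

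*Proof.* If $L_d=L$, the upper bound follows from Theorem 2. Otherwise take $m=\lceil(1+\varepsilon)L_d/\alpha\rceil=o(n)$. Then $enu^{m/2}/d=O(e^{-\varepsilon L_d})=o(1)$. By Lemma 3, the failure probability is at most $\sum_{k\ge d}(enu^{m/2}/k)^k=o(1)$.

For the lower bound put $d'=\max(d,\rho^{-2})=ne^{-L_d}$. The Gilbert–Varshamov bound gives a code with $R\le d\ln(en/d)\le d'(L_d+1)$. Take $m=\lfloor(1-\varepsilon)L_d/\alpha\rfloor$. Since $\ln L\le L_de^{L-L_d}$ and $\rho^{-2}=d'e^{L_d-L}$, we have $m\ln L=O(d'L_d^2)$. On the other hand, Lemma 1 gives $nH_m\ge cd'e^{\varepsilon L_d}/\sqrt{L_d}$. So Theorem 1(ii) applies. ∎

**Remark 2.** Under (A), the proof of Theorem 2 also applies, with the same $m^*$, to a uniformly random codeword of any code with $R=o(m^*\ln L)$. At a fixed error rate this includes BCH codes of any fixed designed distance. Such codes save at most one random read w.h.p.

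Finally, we connect our range with the case of constant $t$ treated in [2].

**Theorem 7.** *Let $\mathcal C=\Sigma_2^n$, $t\ge1$ and $(n/2-t)/\sqrt n\to\infty$. Then $M=(1+o(1))L/\alpha+O(1)$ w.h.p.*

*Proof.* By Theorem 2 and passage to subsequences, we may assume $\tau\to0$. Then $L/\alpha=(2+o(1))\ln n/\ln(1/\tau)$.

We have $u\le7\tau$. For $m=\lceil2\ln n/\ln(1/(7\tau))\rceil+2$, Lemma 3 bounds the expected number of other candidates by $\sum_{k\ge1}(nu^{m/2})^k=O(\tau)$.

For the lower bound take $m=2h$, where $h=\lfloor\ln n/\ln(4/\tau)\rfloor-1$. We may assume $h\ge1$. Fix a sign vector of length $m$ with sum $0$. By Lemma 2(a), the expected number of columns equal to it is $n(p(1-p))^h\ge n(\tau/4)^h\to\infty$. The same holds for its negative. By the variance bound, both occur w.h.p. Flipping the two corresponding coordinates of $x$ preserves its distance from every read, so $M>m$. ∎

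## VI. Conclusion

We found the sharp threshold for unique reconstruction from uniformly random reads over the binary substitution channel, when $t/n$ is bounded away from $0$ and $n/2-t$ is much larger than $\sqrt n$. The threshold balances the entropy left by the votes against $\frac12\ln L$ nats per read. These are asymptotic results about almost all sets of reads, and they do not give an efficient test for every set. The following problems remain open.

- Decide uniqueness in polynomial time at exactly $m^*$ reads, for a fixed error rate.
- Find the lower-order terms of $M$ when $t=o(n)$, and treat the window $t=n/2-O(\sqrt n)$.
- Find explicit codes attaining Theorem 1(i) when $R$ is comparable to $m\ln L$.
- Extend the threshold to larger alphabets.

## Appendix: Probabilistic Estimates

*Proof of Lemma 1.* For $a\equiv m\pmod2$ and $|a|\le m$,
$$\Pr[S=a]=\gamma^me^{\lambda a/2}b_m(a),\qquad b_m(a)=2^{-m}\binom m{(m+a)/2}\le\frac1{\sqrt m}.$$
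Each of the four functions satisfies $e^{\ell/2}g(\ell)\le Ce^{-|\ell|/4}$. Summing over $a$ gives the upper bound $C\gamma^m\min(1,1/(\lambda\sqrt m))$.

For the lower bound put $l=\min(\sqrt m,1/\lambda)$, and keep only the admissible $a$ with $-l-2\le a<0$. There are at least $cl$ of them. Each has $e^{\lambda a/2}g(\lambda a)\ge c$ and $b_m(a)\ge c/\sqrt m$. This gives the matching bound.

The difference $H_m-H_{m+1}$ is the mutual information between the bit and the last output, given the first $m$ outputs. Let $q$ be the posterior probability of a $1$ after $m$ outputs. Pinsker's inequality gives
$$H_m-H_{m+1}\ge2\rho^2\,\mathbb E[q(1-q)]=\rho^2\,\mathbb E\frac1{1+e^{\lambda S}}\ge c\rho^2H_m.\qquad∎$$

*Proof of Lemma 2.* (a) For $1\le w\le t$,
$$\binom n{w-1}\Big/\binom nw=\frac w{n-w+1}\le e^{-\lambda}.\tag{7}$$
Thus $P(\sigma_i=a+1)\le e^{-\lambda}P(\sigma_i=a)$, which gives the tail bound. It follows that $\mathbb E\sigma_i\le1/(e^\lambda-1)=\tau/\rho$, and $p=\tau-\mathbb E\sigma_i/n$.

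Let $\chi$ be the correlation coefficient of two signs in the same read. A row sum has nonnegative variance, so $\chi\ge-1/(n-1)$. The partial sums $V_l=\sum_{w\le l}\binom{n-2}w$ form a log-concave sequence. Hence $V_tV_{t-2}\le V_{t-1}^2$, which says that $\chi\le0$.

Expand $f$ in the orthonormal basis of products of standardized entries. Since the reads are independent, for $j\ne j'$ we get
$$\operatorname{Cov}(f(s_j),f(s_{j'}))=\sum_{\emptyset\ne T\subseteq[m]}\hat f(T)^2\chi^{|T|}\le\frac{\operatorname{Var}f(s_1)}{n-1}.$$
Summing over pairs proves the variance bound.

(b) By (7), $P(\sigma_i=a)$ is nonincreasing in $a$, and $P(\sigma_i=0)\ge1-e^{-\lambda}\ge\rho$. Under (A) we have $1/(\rho n)=o(\rho)$, so the ratio in (7) is at least $e^{-C\rho}$ for $t-1/\rho\le w\le t$. Therefore $V\ge c\binom nt/\rho$, that is, $P(\sigma_i=0)=O(\rho)$.

(c) Put $n'=n-|I|$ and $B(l,w)=\binom lw\tau^w(1-\tau)^{l-w}$. Consider one read, a pattern $e$ of $w$ errors on $I$, and a slack $a$. Then
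$$P(e,a)=\frac1V\binom{n'}{t-a-w}=Q(e)\,e^{-\lambda a}\,P(\sigma_i=0)\,\frac{B(n',t-a-w)}{B(n,t)}.$$
By Stirling's formula, $B(n',\cdot)\le C/\sqrt{\delta n}$ and $B(n,t)\ge c/\sqrt n$. By (b), $P(\sigma_i=0)\le C(1-e^{-\lambda})$. Thus $P(e,a)\le C\,Q(e,a)$. Multiplying over the $m$ independent reads proves the claim. ∎
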